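\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\ \rule{5pt}{5pt}\par\medskip}

\title{Parallel Information Algorithms with Local Tuning:\\
Convergence with Unboundedly Many Processors\\
and the Optimal Number of Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sergeyev's convergence theorem for the parallel information algorithm with local tuning (PLT) assumes a bounded number of processors and gives no rate. We remove the boundedness assumption and, under the same local condition, bound the number of iterations needed for a given accuracy. False limit points cannot appear as long as $cn/\ln n$ of the $n$ current intervals are left undivided, and the power of the logarithm is sharp. We then determine the least number of iterations that any randomized method with $p$ processors needs on Lipschitz functions of a given sequential difficulty. A multisection version of PLT attains it without knowing the difficulty or the accuracy. It does so up to a constant factor in general, with the right leading constant when processors are plentiful, and exactly for generic polynomial processor budgets. In the last regime it needs boundedly many iterations, while PLT needs logarithmically many.
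\end{abstract}

\section{Introduction}

We study the global minimization of a function $\phi$ on $D=[0,1]^N$ that is accessible only through its values and has an unknown Lipschitz constant $L$ in the Euclidean norm. A Peano curve $y:[0,1]\to D$ turns this into the minimization of $f(x)=\phi(y(x))$, where
\begin{equation}\label{holder}
|f(x')-f(x'')|\le H|x'-x''|^{1/N},\qquad H=4L\sqrt N
\end{equation}
(see \cite{St78,SS00}). We use the exact curve of Hilbert type. For every $m$ it maps the $2^{Nm}$ dyadic intervals of length $2^{-Nm}$ onto the $2^{Nm}$ dyadic cubes of side $2^{-m}$, so it preserves Lebesgue measure. We write $f^*$ for the global minimum and $X^*$ for the set of global minimizers of $f$.

Strongin's information algorithm \cite{St78} for the reduced problem was parallelized in \cite{SS92}, and a convergence theory for a class of such methods was built in \cite{GSS}. Local estimates of $H$ were introduced in \cite{S95}. Sergeyev \cite{S99} combined the two techniques in the algorithm PLT. His main result, Theorem 2 of \cite{S99}, states that a global minimizer $x^*$ is a limit point of the trials under two hypotheses: the number of processors is bounded, and the local estimate near $x^*$ satisfies inequality (\ref{old}) below infinitely often. Local tuning was developed further in, e.g., \cite{SS00,SMKL}. The convergence theorems for it that we know remain qualitative.

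Quantitative results are available for sequential methods that know $L$. Their cost at accuracy $\eps$ is governed by
\begin{equation}\label{S}
S_\eps(\phi)=\int_D\Bigl(\frac{L}{\max\{\phi(y)-f^*,\eps\}}\Bigr)^Ndy .
\end{equation}
An equivalent integral appears in Hansen, Jaumard and Lu \cite{HJL} for $N=1$. Bachoc, Cesari and Gerchinovitz \cite{BCG} showed that $O(S_\eps(\phi))$ evaluations suffice in every dimension. Zhao \cite{Z} removed a logarithm from their lower bound for methods that certify the answer. Feng, Huang and Wang \cite{FHW} bound from both sides the number of batches needed for optimal cumulative regret under noise; see also \cite{FLHW}. Their fastest schedules are computed from the zooming dimension of the function. These results do not determine how many iterations $p$ processors need to minimize $\phi$ from exact values.

We strengthen the theorem of \cite{S99} and answer this question. Put $V=(L/\eps)^N$.
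\begin{itemize}
\item[--] For any numbers of processors, the local condition of \cite{S99} yields a finite bound. With $p$ processors and a uniform initial grid, it can hold in only $O(1+S_\eps(\phi)/p+\ln_+(V/p))$ iterations before accuracy $\eps$ is reached (Theorem 1). Here $\ln_+=\max\{\ln,0\}$.
\item[--] The limit points remain global minimizers even if PLT divides as many as $n(1-c/\ln n)$ of its $n$ intervals in each iteration. This fails for every higher power of $\ln n$ (Theorem 2).
\item[--] For a multisection version, MPLT, the local condition is not needed once $p$ exceeds a threshold of order $\ln^2(2+H/\xi)$, where $\xi$ is the smallest estimate of $H$ allowed in the method (Theorem 3).
\item[--] On the class $S_\eps(\phi)\le S$, the best randomized method needs a number of iterations of order
\[
1+\frac{\Lambda}{\ln(1+p\Lambda/S)},\qquad \Lambda=\ln(eV/S),
\]
and MPLT attains this order. If $S=V^\beta$ and $p=\lfloor V^\alpha\rfloor$ with $0<\beta<\alpha<1$, then for small $\eps$ both need exactly $\lceil(1-\beta)/(\alpha-\beta)\rceil$ iterations, provided the fraction is not an integer (Theorem 4).
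\end{itemize}

Several ideas are borrowed. Splitting the time into work per processor and depth is standard for parallel branch-and-bound \cite{KZ,LW}. Cutting a cell into many parts at once is used in parallel search \cite{Sn} and in \cite{FHW}. Our allocation of processors by rank resembles the harmonic allocation over depths in \cite{BGV}. Simultaneous use of several guesses of a smoothness constant is found in \cite{GVM,JPS,LS}.

Section 2 presents the two algorithms and their convergence theorems. Section 3 compares them with all parallel methods, and Section 4 concludes.

\section{The algorithms and their convergence conditions}

A {\it trial} is one evaluation of $f$, and $\{x^q\}$ is the sequence of trial points. Fix parameters $r>1$ and $\xi>0$. We recall PLT with its stopping rule switched off.

\begin{description}
\item[Step 0.] Iteration $1$ consists of trials at $0$, $1$ and finitely many other points. Each iteration $l\ge2$ consists of Steps 1--4.
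\item[Step 1.] The earlier trials cut $[0,1]$ into $n_l$ intervals. For such an interval $I=[x',x'']$ put $z'=f(x')$, $z''=f(x'')$, $\Delta_I=|I|^{1/N}$ and $M_I=|z'-z''|/\Delta_I$.
\item[Step 2.] Put $\mu_I=\max\{\lambda_I,\gamma_I,\xi\}$. Here $\lambda_I$ is the largest $M_J$ over $I$ and its neighbours, and $\gamma_I=\Delta_I\max_JM_J/\max_J\Delta_J$.
\item[Step 3.] With $u_I=r\mu_I\Delta_I$, rank the intervals in decreasing order of
\[
R(I)=u_I+(z'-z'')^2/u_I-2(z'+z''),
\]
breaking ties by a fixed rule.
\item[Step 4.] In each of the first $p(l)$ intervals, $1\le p(l)\le n_l$, make a trial at
\[
\frac{x'+x''}2-\frac{\operatorname{sign}(z''-z')}{2r}\Bigl(\frac{|z''-z'|}{\mu_I}\Bigr)^N .
\]
\end{description}
The factor $2$ in $R(I)$ is missing from the description of the method in \cite{S99}, but it is used in the proof there.

Put
\[
\rho=\frac{r+1}{2r},\qquad A=H+\frac r4\max\{H,\xi\},\qquad F(I)=-\frac{R(I)}4 .
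\]
By (\ref{holder}) we have $\max\{M_I,\xi\}\le\mu_I\le\max\{H,\xi\}$. Hence Step 4 cuts $I$ into parts of lengths between $(1-\rho)|I|$ and $\rho|I|$. Moreover, $F(I)=\min\{z',z''\}-(u_I-|z'-z''|)^2/(4u_I)$, so
\begin{equation}\label{F}
\max_If-A\Delta_I\le\min\{z',z''\}-\frac{u_I}4\le F(I)\le\min\{z',z''\}.
\end{equation}

Fix $x^*\in X^*$. Let $I_l^*$ be the interval containing $x^*$ at the start of iteration $l$ (the left one if there are two). Let $z_l^*$ be the least value known at that moment. For $I=I_l^*$, let $K_I\le H$ be the least $K\ge0$ with $z'-f^*\le K(x^*-x')^{1/N}$ and $z''-f^*\le K(x''-x^*)^{1/N}$. The condition of \cite{S99} is
\begin{equation}\label{old}
r\mu_I\ge\Theta_I:=2^{1-1/N}K_I+\bigl(4^{1-1/N}K_I^2-M_I^2\bigr)^{1/2}.
\end{equation}
We call iteration $l$ {\it reliable} if $I=I_l^*$ satisfies
\[
u_I\ge G_I:=\bigl(\sqrt{z'-f^*}+\sqrt{z''-f^*}\bigr)^2 .
\]
We say that it has {\it margin} $\kappa\in(0,1]$ if $(1-\kappa)u_I\ge G_I$.

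Put $\Sigma=z'+z''-2f^*$. Then $G_I=\Sigma+(\Sigma^2-M_I^2\Delta_I^2)^{1/2}$, and $\Sigma\le2^{1-1/N}K_I\Delta_I$ by concavity. Therefore
\begin{equation}\label{G}
G_I\le\Theta_I\Delta_I\le2^{2-1/N}H\Delta_I .
\end{equation}
So (\ref{old}) implies reliability. If $r\xi\ge4H$, every iteration has margin $1-2^{-1/N}$. In a reliable iteration,
\begin{equation}\label{gap}
f^*-F(I)=\frac{(u_I-G_I)\bigl(u_I-(\sqrt{z'-f^*}-\sqrt{z''-f^*})^2\bigr)}{4u_I}\ge\frac{(u_I-G_I)^2}{4u_I}.
\end{equation}
The consequence $F(I_l^*)\le f^*$ is also the key step in \cite{S99}.

Call iteration $l$ {\it $\eps$-open} if $F(I_l^*)\le\min\{f^*,z_l^*-\eps\}$. Let $\delta$ be the length of the longest initial interval, and put
\begin{equation}\label{W}
W=\frac{(A/L)^N}{1-\rho}\,S_\eps(\phi),\qquad \Gamma=\ln_+\bigl(\delta(A/\eps)^N\bigr).
\end{equation}
The first lemma serves both algorithms.

\head{Lemma 1.} Consider any process that divides intervals into parts of relative length at most $\rho$. Suppose that in every iteration the intervals carry numbers $F(I)\ge\max_If-A\Delta_I$. Then for every $\eps>0$:
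\begin{description}
\item[i.] in all $\eps$-open iterations together, at most $W$ intervals with $F(I)\le F(I_l^*)$ are divided;
\item[ii.] for $m>1$, at most $1+\lfloor\Gamma/\ln m\rfloor$ of the $\eps$-open iterations satisfy $|I_{l+1}^*|\le|I_l^*|/m$.
\end{description}

\head{Proof.} Let $F(I)\le F(I_l^*)$ in an $\eps$-open iteration. Since $\max_If\ge z_l^*$, we have
\begin{equation}\label{long}
A\Delta_I\ge\max\{f(x)-f^*,\eps\}\qquad\text{for all }x\in I .
\end{equation}
Let $\mathcal C$ be the family of intervals in (i). For almost every $x$, the members of $\mathcal C$ containing $x$ are nested, and each is at most $\rho$ times as long as the preceding one. Summing a geometric series and using (\ref{long}), we get
\[
\#\mathcal C=\int_0^1\sum_{I\in\mathcal C,\ I\ni x}\frac1{|I|}\,dx\le\frac{A^N}{1-\rho}\int_0^1\frac{dx}{\max\{f(x)-f^*,\eps\}^N}=W ,
\]
because the curve preserves measure. At the start of the $j$th iteration of the kind in (ii), inequality (\ref{long}) gives $(\eps/A)^N\le|I_l^*|\le\delta m^{1-j}$. This bounds $j$.\done

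The first theorem is a finite form of the convergence theorem of \cite{S99}. It assumes nothing about $p(l)$.

\head{Theorem 1.} In a run of PLT, consider either of the following sets:
\begin{description}
\item[i.] the reliable iterations with $z_l^*>f^*+\eps$, where $\eps>0$;
\item[ii.] the iterations with margin $\kappa$ and $\Delta_{I_l^*}\ge\eta>0$; in this case put $\eps=\kappa^2r\xi\eta/4$.
\end{description}
After removing at most $1+\Gamma/\ln(1/\rho)$ iterations from the set, the remaining ones satisfy $\sum_l p(l)\le W$. In particular, the set is finite.

\head{Proof.} By (\ref{gap}), $F(I_l^*)\le f^*$ in case (i), and $F(I_l^*)\le f^*-\kappa^2u_{I_l^*}/4\le f^*-\eps$ in case (ii). So all the iterations are $\eps$-open. Remove those in which $I_l^*$ is divided; Lemma 1(ii) with $m=1/\rho$ bounds their number. In each remaining iteration, all $p(l)$ divided intervals rank above $I_l^*$, and Lemma 1(i) applies.\done

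\head{Corollary 1.} If infinitely many iterations are reliable, then $z_l^*\to f^*$ and some global minimizer is a limit point of $\{x^q\}$. If infinitely many have a common margin $\kappa$, then $x^*$ itself is a limit point.

\head{Proof.} Theorem 1 gives $z_l^*\to f^*$ in the first case and $|I_l^*|\to0$ in the second. This proves the second assertion. In the first case, if no trial has value $f^*$, compactness gives a limit point in $X^*$. Otherwise, take as $x^*$ a trial point with value $f^*$. From then on $G_I=|z'-z''|\le u_I/r$, and the second assertion applies.\done

Suppose that (\ref{old}) holds infinitely often and $x^*$ is not a limit point. Then $I_l^*$ is eventually a fixed interval $I$, and Corollary 1 forces the tie $G_I=\Theta_I\Delta_I$. Thus the conclusion of \cite{S99} is recovered except for this tie, which has to be excluded there as well. Indeed, take $N=1$, $\xi=1$, $r=p(l)=2$, initial points $0,\frac18,\frac14,\frac12,1$, and
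\[
f(x)=\min\{\max\{x-\tfrac14,0\},\,|x-\tfrac34|\}.
\]
For $x^*=\frac34$ and $I=[\frac12,1]$, condition (\ref{old}) always holds with equality, and $R(I)=0$. At least two intervals in $[0,\frac14]$ always have $R>0$, so $I$ is never divided.

We next ask how many processors can be used before false limit points appear. Some restriction is needed, since $p(l)=n_l$ makes the trials dense. Let $s_l=n_l-p(l)$ be the number of intervals left undivided in iteration $l$.

\head{Theorem 2.} The following hold for every run of PLT.
\begin{description}
\item[i.] If $s_l\ge cn_l/\ln n_l$ for some $c>0$ and all large $l$, then $f(x^q)\to\inf_qf(x^q)$.
\item[ii.] If $s_l=O(n_l/(\ln n_l)^\theta)$ for some $\theta>1$, then $\{x^q\}$ has infinitely many limit points. So if $X^*$ is finite, some limit points are not global minimizers.
\end{description}

\head{Proof.} (i) Subtracting a constant, assume that $\inf_qf(x^q)=0$. Let $\tau_l$ be the largest $F(I)$ among the intervals divided in iteration $l$. Every interval left undivided has $F(I)\ge\tau_l$. An interval produced by $k$ successive divisions has length at most $\rho^k$, so only finitely many intervals longer than a given positive number are ever divided. By (\ref{F}), it therefore suffices to prove $\limsup\tau_l\le0$. Suppose instead that $\tau_l>4\eta>0$ infinitely often.

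Choose $l_0$ so that a value below $\eta$ is known before iteration $l_0$, and only intervals with $A\Delta_I\le\eta$ are divided from $l_0$ on. Each interval $J$ present at an iteration $l\ge l_0$ lies in a unique interval $I$ of iteration $l_0$. Put $v(J)=\max_If$, so that $F(J)\le v(J)$. If $J$ is divided in iteration $l$, then $A\Delta_I\le\eta$, and (\ref{F}) gives
\begin{equation}\label{v}
F(J)\ge\min_If-\tfrac r4\max\{H,\xi\}\Delta_I\ge v(J)-\eta .
\end{equation}

Let $\mathcal L(t)=\{l\ge l_0:\tau_l>t\}$, and let $g_l(t)$ count its elements smaller than $l$. Let $U_l$ count the intervals with $v(J)>t$ at the start of iteration $l$. Always $U_{l+1}\le2U_l$. If $l\notin\mathcal L(t-\eta)$, then $U_{l+1}=U_l$ by (\ref{v}). If $l\in\mathcal L(t)$, then every undivided interval has $v(J)\ge\tau_l>t$, so $U_{l+1}=2U_l-s_l$. Thus $U_l2^{-g_l(t-\eta)}$ never increases, and adding up its decrements gives
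\begin{equation}\label{sum}
\sum_{l\in\mathcal L(t)}s_l\,2^{-g_l(t-\eta)}\le2n_{l_0}\qquad\text{for every }t .
\end{equation}

Take an interval $I_0$ of iteration $l_0$ with an end value below $\eta$. It is divided no later than in the first iteration of $\mathcal L(4\eta)$. Hence $A\Delta_{I_0}\le\eta$ and $v(I_0)<2\eta$. All intervals inside $I_0$ are therefore divided in every iteration of $\mathcal L(2\eta)$, so $n_l\ge2^{g_l(2\eta)}$. Now (\ref{sum}) with $t=3\eta$ and the hypothesis give
\[
\sum_{l\in\mathcal L(3\eta)}\frac1{\ln n_l}<\infty .
\]
The $k$th term of a convergent series with positive decreasing terms is $o(1/k)$. So $g_l(3\eta)=o(\ln n_l)$ along $\mathcal L(3\eta)$. Finally, (\ref{sum}) with $t=4\eta$ gives
\[
s_l\le2n_{l_0}2^{g_l(3\eta)}=n_l^{o(1)}
\]
along the infinite set $\mathcal L(4\eta)\subseteq\mathcal L(3\eta)$. Since $n_l\to\infty$, this contradicts the hypothesis.

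(ii) We have $n_{l+1}=2n_l-s_l$ and $s_l/n_l\to0$, so $n_l$ grows exponentially. Hence $\sum s_l/n_l<\infty$, and $n_l2^{-l}$ tends to a limit $c>0$. Suppose there are only $m$ limit points. At any iteration $l_0$, at most $2m$ of the closed intervals contain one, and the others receive finitely many trials. So $n_l\le2m2^{l-l_0}+O(1)$ as $l\to\infty$. This gives $c\le2m2^{-l_0}$ for every $l_0$, which is impossible.\done

\head{Corollary 2.} Let $s_l\ge cn_l/\ln n_l$ for all large $l$. If infinitely many iterations are reliable, every limit point of $\{x^q\}$ lies in $X^*$. If $r\xi\ge4H$, the set of limit points is $X^*$.

\head{Proof.} Combine Theorem 2(i), Corollary 1 and (\ref{G}).\done

PLT shortens an interval by at most a constant factor per iteration, however many processors it has. The multisection algorithm MPLT removes this restriction. It uses $p\ge2$ processors and the function $\psi(t)=2t/(2+\ln t)^2$, which increases for $t\ge1$ and satisfies $\psi(9)>1$.

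\begin{description}
\item[Step 0$'$.] Iteration $1$ consists of $p$ equally spaced trials, including $0$ and $1$. Each later iteration consists of Steps 1$'$--3$'$.
\item[Step 1$'$.] For $i=0,1,\dots$, form a group of $P_i=\lfloor p/((i+1)(i+2))\rfloor$ processors. Each nonempty group ranks the current intervals by Steps 1--3, with $2^i\xi$ in place of $\xi$.
\item[Step 2$'$.] A group of $P$ processors requests $m_k$ trials for its interval of rank $k\le P$, if there is one. Here $m_k=\lfloor\psi(P/k)\rfloor$ if $P\ge9$, and $m_k=1$ if $P\le8$.
\item[Step 3$'$.] An interval whose largest request is $m\ge1$ is cut by $m$ trials into equal parts.
\end{description}

We have $\sum_{k\le P}\psi(P/k)\le\int_0^P\psi(P/t)\,dt=P$ and $\sum_iP_i\le p$. So an iteration contains at most $p$ trials. The numbers $m_k$ do not increase with $k$, and $m_k\ge1$ for $k\le\lceil P/18\rceil$.

Let $i_0\ge0$ be the least integer with $r2^{i_0}\xi\ge4H$, and put $p_0=(i_0+1)(i_0+2)$. Let $T(\phi,\eps)$ be the number of the first iteration that contains a trial of value at most $f^*+\eps$.

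\head{Theorem 3.} If $p\ge p_0$, the set of limit points of MPLT is $X^*$. Let $m_k$ be the requests of group $i_0$, and compute $A,W,\Gamma$ with $2^{i_0}\xi$ in place of $\xi$. Then, for every $\eps>0$ and every $k$ with $m_k\ge1$,
\begin{equation}\label{mplt}
T(\phi,\eps)\le2+\Bigl\lfloor\frac Wk\Bigr\rfloor+\Bigl\lfloor\frac{\Gamma}{\ln(m_k+1)}\Bigr\rfloor .
\end{equation}

\head{Proof.} All parts have relative length at most $1/2<\rho$, so Lemma 1 applies to the numbers $F$ of group $i_0$. By (\ref{G}), every iteration has margin $1-2^{-1/N}$ for this group. Hence every iteration $l$ with $2\le l\le T(\phi,\eps)$ is $\eps$-open. If $I_l^*$ has rank greater than $k$, then $k$ intervals ranking above it are divided. Otherwise $|I_{l+1}^*|\le|I_l^*|/(m_k+1)$. The two parts of Lemma 1 give (\ref{mplt}).

Suppose that $|I_l^*|$ does not tend to zero. By (\ref{gap}) and the margin, all iterations $l\ge2$ are then $\eps$-open for one $\eps>0$, and the same count excludes this. So every $x^*\in X^*$ is a limit point. For any $\eta>0$, eventually more than $p$ intervals therefore have an end value below $f^*+\eta$. From then on, by (\ref{F}), each group requests trials only where its own $F$ is below $f^*+\eta$. There are finitely many groups, and the lengths of the divided intervals tend to zero. By (\ref{F}) again, $f(x^q)\to f^*$.\done

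\section{Comparison with other parallel methods}

Let $\mathcal F$ be the class of $L$-Lipschitz functions on $D$ with $S_\eps(\phi)\le S$. Put
\[
V=(L/\eps)^N,\qquad\Lambda=\ln(eV/S),\qquad\omega=p\Lambda/S .
\]
We assume that $C_N\Lambda\le S\le V$, where $C_N\ge256^N$ is a large constant depending only on $N$. Up to constant factors this is the whole range of (\ref{S}), since the Lipschitz condition makes $S_\eps(\phi)$ at least of order $\ln V$.

A competing method may be randomized, may know $L$, $S$ and $\eps$, and may make trials anywhere in $D$. It chooses the trials of an iteration from the values obtained in earlier iterations. In $T$ iterations it may make $pT$ trials in all, distributed among the iterations as it likes. Let $T^*$ be the least $T$ for which some such method, on every $\phi\in\mathcal F$, makes a trial of value at most $f^*+\eps$ with probability at least $1/2$.

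\head{Lemma 2.} Let $b\ge2$ be an integer, $K=(8b)^{2N}$ and $K'=5\cdot2^NK$. If $S\ge K\Lambda$, then
\begin{equation}\label{lower}
T^*\ge\frac{\ln b}{\ln2b}\cdot\frac{\Lambda}{\ln(1+K'\omega)+15N\ln b\cdot\min\{1,K'\omega\}} .
\end{equation}

\head{Proof.} Scale so that $L=1$. We build $w$ independent random chains of nested wells and make one chain slightly deeper at its very end. A method must follow a fixed proportion of the chains to the end, and its progress along a chain is logarithmic in the number of trials spent there.

{\it Parameters.} Put $B=b^N$, $g=\lfloor(S/(K\Lambda))^{1/N}\rfloor$ and $w=g^N$. Then
\[
2^{-N}S/(K\Lambda)\le w\le S/(K\Lambda).
\]
Since $V/S=e^{\Lambda-1}$ and $\Lambda\ge1$, it follows that
\[
(2b)^Ne^\Lambda\le V/(4^Nw)\le K\Lambda e^{\Lambda-1}.
\]
Put $\sigma_j=1/(g(2b)^j)$. Let $d$ be the largest integer with $\sigma_d>4\eps$, that is, with $(2b)^{Nd}<V/(4^Nw)$. Then
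\begin{equation}\label{d}
d\ge\frac{\Lambda}{N\ln2b},\qquad d+1\le(2+\ln K)\Lambda\le(8b)^N\Lambda .
\end{equation}

{\it The functions.} The {\it core} of a cube $Q$ of side $\sigma$ is the concentric cube of side $\sigma/2$. Cut the core into $B$ equal cubes, the {\it children} of $Q$. Put
\[
h_Q(y)=\min\{\sigma/4,\operatorname{dist}(y,\mathbb R^N\setminus Q)\}.
\]
This function is $1$-Lipschitz, vanishes outside the interior of $Q$, and equals $\sigma/4$ on the core. Cut $D$ into $w$ equal cubes $Q_{i,0}$. For $1\le j\le d$, let $Q_{i,j}$ be a uniformly chosen child of $Q_{i,j-1}$; its side is $\sigma_j$. Let $\iota$ be uniform in $\{1,\dots,w\}$. All choices are independent. Put
\[
\phi_0=-\sum_{i=1}^w\sum_{j=0}^{d-1}h_{Q_{i,j}},\qquad\phi=\phi_0-h_{Q_{\iota,d}} .
\]
At almost every point, at most one summand has a nonzero gradient. So $\phi$ is $1$-Lipschitz. Its minimum is $f^*=-\sum_{j=0}^d\sigma_j/4$, and $\phi\ge f^*+\sigma_d/4>f^*+\eps$ outside the interior of $Q_{\iota,d}$.

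For $j<d$ we have $\phi-f^*\ge\sigma_{j+1}/4=\sigma_j/(8b)$ on $Q_{i,j}\setminus Q_{i,j+1}$. So this set contributes at most $(8b)^N$ to (\ref{S}). The same holds for $Q_{i,d}$, because $\sigma_d\le8b\eps$. By (\ref{d}), $S_\eps(\phi)\le w(d+1)(8b)^N\le S$. Thus $\phi\in\mathcal F$.

{\it Progress in one iteration.} Take a successful method with $T=T^*$. Fix its random seed so that it succeeds with probability at least $1/2$ on the random function $\phi$. Run it on $\phi_0$, with the same limits on iterations and trials. This run is independent of $\iota$.

Let $J_{i,t}$ be the least $j$ such that the interior of $Q_{i,j}$ contains no trial of the first $t$ iterations. Put $J_{i,t}=d$ if there is no such $j$, and note that $J_{i,0}=0$. The runs on $\phi$ and $\phi_0$ choose the same points up to and including the first iteration that enters the interior of $Q_{\iota,d}$. Hence
\begin{equation}\label{succ}
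\Pr(J_{\iota,T}=d)\ge1/2 .
\end{equation}

Let $\mathcal D_t$ be the list of the cubes $Q_{i,j}$ with $j\le J_{i,t}$. Changing the deeper cubes changes none of the values observed in the first $t$ iterations, and so does not change $\mathcal D_t$. Thus, given $\mathcal D_{t-1}$, the trials of iteration $t$ are determined and the remaining choices of children are still independent and uniform.

Let $p_{i,t}$ count the trials of iteration $t$ in the interior of $Q_{i,0}$, and put $X_{i,t}=J_{i,t}-J_{i,t-1}$. For an integer $k\ge0$, the event $X_{i,t}>k$ requires a new trial in the interior of $Q_{i,J_{i,t-1}+k}$. This cube is uniform among $B^k$ cubes with disjoint interiors, so
\[
\Pr(X_{i,t}>k\mid\mathcal D_{t-1})\le p_{i,t}B^{-k}.
\]
Put $Y_{i,t}=\max\{X_{i,t}-\log_B(1+p_{i,t}),0\}$. Then $\Pr(Y_{i,t}>v\mid\mathcal D_{t-1})\le B^{1-v}$ for all real $v\ge0$. So the conditional mean of $Y_{i,t}$ is at most $1+1/\ln B<3$. Also $Y_{i,t}=0$ when $p_{i,t}=0$.

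{\it Total progress.} We have $\sum_{i,t}p_{i,t}\le pT$, and at most $T\min\{w,p\}$ of the numbers $p_{i,t}$ are nonzero. Averaging over $\iota$ gives
\[
\mathbb E\sum_tp_{\iota,t}\le pT/w,\qquad\mathbb E\sum_tY_{\iota,t}\le3T\min\{1,p/w\}.
\]
Each sum exceeds five times its bound with probability at most $1/5$. By (\ref{succ}), there is an outcome in which neither does and $J_{\iota,T}=d$. For this outcome, concavity of the logarithm gives
\[
d=\sum_tX_{\iota,t}\le T\log_B(1+5p/w)+15T\min\{1,p/w\}.
\]
Multiply by $\ln B=N\ln b$, and use (\ref{d}) and $5p/w\le K'\omega$. This is (\ref{lower}).\done

Let $T_{\rm MPLT}$ and $T_{\rm PLT}$ be the largest values of $T(\phi,\eps)$ over $\mathcal F$ for the two algorithms. Here PLT starts from the grid of Step 0$'$ and uses $p(l)=\min\{p,n_l\}$. Below, $N$, $r$ and $\xi/L$ are fixed. The constants $c$, $C$ and those implied by $\asymp$ depend only on them.

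\head{Theorem 4.} Let $p\ge p_0$ and $C_N\Lambda\le S\le V$.
\begin{description}
\item[i.] We have $T^*\asymp T_{\rm MPLT}\asymp1+\Lambda/\ln(1+\omega)$.
\item[ii.] If $\omega\to\infty$ and $S/\Lambda\to\infty$, then
\[
(1-o(1))\frac\Lambda{\ln\omega}\le T^*\le T_{\rm MPLT}\le(1+o(1))\frac\Lambda{\ln\omega}+2 .
\]
\item[iii.] Fix $0<\beta<\alpha<1$ such that $\nu=(1-\beta)/(\alpha-\beta)$ is not an integer. If $S=V^\beta$ and $p=\lfloor V^\alpha\rfloor$, then $T^*=T_{\rm MPLT}=\lceil\nu\rceil$ for all sufficiently large $V$.
\item[iv.] If $r\xi\ge4H$, then $T_{\rm PLT}\asymp1+S/p+\ln_+(V/p)$.
\end{description}
The number $T^*$ does not depend on $r$ or $\xi$. The choice $r=2$, $\xi=2H$ gives $p_0=2$, so the statements on $T^*$ hold for all $p\ge2$, with constants depending only on $N$.

\head{Proof.} Clearly $1\le T^*\le T_{\rm MPLT}$. Lemma 2 with $b=2$ gives the lower bound in (i), since $\min\{1,t\}\le\ln(1+t)/\ln2$ and $\ln(1+K'\omega)\le K'\ln(1+\omega)$. In (ii), the lemma eventually applies to any fixed $b$ and gives $\liminf T^*\ln\omega/\Lambda\ge\ln b/\ln2b$. Letting $b\to\infty$ proves the lower bound there.

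For the upper bounds we use (\ref{mplt}). The relevant group has $P=\lfloor p/p_0\rfloor\ge cp$ processors, and $\delta\le2/p$. Since $V/p=e^{\Lambda-1}\Lambda/\omega$, we get from (\ref{W})
\[
W\le CS,\qquad\Gamma\le\ln_+(CV/p)\le\Lambda(1+C/\omega).
\]
The choice $k=\lceil P/18\rceil$ gives $T_{\rm MPLT}\le2+C\Lambda(1+1/\omega)$. This proves (i) when $\omega$ is bounded. For large $\omega$, take $k=\lceil(S/\Lambda)\ln^2\omega\rceil$. Then $P/k\ge c\omega/\ln^2\omega\ge9$, and
\[
W/k\le C\Lambda/\ln^2\omega,\qquad\ln(m_k+1)\ge\ln\psi(P/k)\ge\ln\omega-4\ln\ln\omega-C .
\]
This completes the proofs of (i) and (ii).

In (iii) we have $\Lambda/\ln\omega\to\nu$, so (ii) gives $T^*\ge\lceil\nu\rceil$ for large $V$. Take $k=\lfloor W\rfloor+1\le CV^\beta$ in (\ref{mplt}). Then $\lfloor W/k\rfloor=0$ and
\[
\frac{\Gamma}{\ln(m_k+1)}\le\frac{1-\alpha}{\alpha-\beta}+o(1)=\nu-1+o(1).
\]
Hence $T_{\rm MPLT}\le2+\lfloor\nu-1\rfloor=\lceil\nu\rceil$ for large $V$.

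In (iv), every iteration is reliable and $p(l)=p$ for $l\ge3$, so Theorem 1 gives the upper bound. By (i), $T_{\rm PLT}\ge T^*\ge c(1+\Lambda/\omega)=c(1+S/p)$. It remains to show that $T_{\rm PLT}>T$ whenever
\begin{equation}\label{slow}
(1-\rho)^{T-1}/p\ge2\cdot32^N/V .
\end{equation}
Run PLT for $T$ iterations on $\phi_1(y)=L\|y-y(0)\|/(32\sqrt N)$. Let $\sigma$ be the power of $2$ with $16\eps/L<\sigma\le32\eps/L$. By (\ref{slow}), the leftmost interval still has length at least $2\sigma^N$. So no trial lies in the interior of the dyadic cube $Q=y([\sigma^N,2\sigma^N])$. This cube touches a cube of the same size containing $y(0)$, so $\phi_1\le L\sigma/16$ on $Q$.

The function $\phi=\phi_1-(L/2)h_Q$ is $L$-Lipschitz, and its minimum is at most $-L\sigma/16<-\eps$. It produces the same first $T$ iterations as $\phi_1$, and all the values observed are nonnegative. So $T(\phi,\eps)>T$. Finally, $\phi-f^*\ge\phi_1$ outside $Q$, and integration in polar coordinates gives
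\[
S_\eps(\phi)\le32^N+S_\eps(\phi_1)\le C'(1+\ln V)=C'(\Lambda+\ln S),
\]
with $C'$ depending only on $N$. This is at most $S$ if $C_N$ is large enough. Thus $\phi\in\mathcal F$.\done

For $p\le S/\Lambda$, all three quantities in Theorem 4 are of order $S/p$. In this range PLT itself has linear speed-up and is optimal up to a constant factor. With more processors the algorithms separate. Take $\beta=1/2$, which corresponds to the order of (\ref{S}) for smooth functions with finitely many nondegenerate interior minimizers, and $\alpha=0.7$. For small $\eps$, MPLT needs three iterations, no method succeeds on the whole class in two, and PLT needs a number of order $\ln V$.

\section{A brief conclusion}

The local convergence condition for PLT gives a finite bound on the number of iterations, whatever the number of processors. The exclusion of false limit points survives until only a fraction of order $1/\ln n$ of the intervals is left undivided. Allocating processors by rank turns PLT into a method whose number of iterations matches a lower bound for all parallel methods.

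The bounds concern the time to find an $\eps$-optimal point, not the time to certify it, and their constants grow quickly with $N$. The proofs use the local estimates only through $\max\{M_I,\xi\}\le\mu_I\le\max\{H,\xi\}$. They therefore cover every tuning rule with this property, and do not compare one such rule with another.

\end{document}
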